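# Limits of Automatic Boundary Correction in Local Linear Smoothing of Sparse Multinomial Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baek (1998) showed that the local linear estimator of $m$ ordered cell probabilities from $N$ observations has mean sum of squared error $O(m^{-1}N^{-4/5})$, without boundary adjustment, when the underlying density has two continuous derivatives. We study how far the choice of kernel can improve this rate. One nonrandom kernel and one bandwidth, at most $1/4$, are used in all cells, and both may depend on $m$ and $N$. Let $m\ge N^{2/7}$. We show that no symmetric kernel and no nonnegative kernel improves on $m^{-1}N^{-5/6}$, even at a single positive quadratic density. Both kinds attain this rate under Hölder smoothness $5/2$. We then construct an asymmetric signed kernel which attains $m^{-1}N^{-6/7}$ under three bounded derivatives. More smoothness cannot improve that rate, provided the interior variance has its usual order in the bandwidth.

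Keywords: Sparse multinomial; Local linear regression; Boundary bias; Higher order kernels; Lower bounds

## 1. INTRODUCTION

A multinomial table is sparse when its number of cells $m$ is large relative to its number of observations $N$. Let $n_i$ be the count in cell $i$, and let $\mathbf p=(p_1,\cdots,p_m)^T$ be the probability vector. An estimator $\hat{\mathbf p}$ is judged by its mean sum of squared error, $MSSE=\sum_iE(\hat p_i-p_i)^2$. For the frequency estimator $p_i^*=n_i/N$ this is $(1-\sum p_i^2)/N$.

Smoothing does better when $\mathbf p$ comes from a smooth density. Hall and Titterington (1987) found that the optimal rate under $s$ bounded derivatives is
$$\psi_s=\min\{N^{-1},\ m^{-1}N^{-2s/(2s+1)}\}.$$
Their kernel estimators, like that of Burman (1987), need conditions on the density at the ends of its support. Dong and Simonoff (1994) avoided these by boundary kernels. Baek (1998) obtained the rate $m^{-1}N^{-4/5}$ by local linear fitting, which corrects the boundary automatically. Aerts, Augustyns and Janssen (1997) obtained optimal rates with local polynomials of general degree.

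Baek's kernel is symmetric, but its sign is not restricted. It is therefore natural to ask whether a better kernel gives his estimator a faster rate. In the interior it does. One may use a higher order kernel, or shift the kernel as in the skewing method of Choi and Hall (1998) and Cheng, Choi, Fan and Hall (2000). Near the boundary, Sidorenko and Riedel (1993) and Cheng, Fan and Marron (1997) found optimal weight functions for a given point of estimation. Those results do not say what is possible when one kernel must serve every cell.

A relative bias of order $\lambda^2$ on a boundary region of width $\lambda$ suggests the exponent $5/6$. Calculations of this kind are classical; see Rice and Rosenblatt (1983) for splines. They do not give a lower bound over kernels, since a kernel that varies with $N$ might cancel the boundary bias as well. We show that this cannot improve the rate if the kernel is symmetric or nonnegative, and that it can otherwise. For $m\ge N^{2/7}$ and bandwidths at most $1/4$, the results are as follows.

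| Kernel | Best order of $MSSE$ | Smoothness that suffices |
|---|---|---|
| symmetric and nonnegative | $m^{-1}N^{-4/5}$ | $2$ |
| nonnegative | $m^{-1}N^{-5/6}$ | $5/2$ |
| symmetric | $m^{-1}N^{-5/6}$ | $5/2$ |
| arbitrary, with interior variance of the usual order | $m^{-1}N^{-6/7}$ | $3$ |

The first line is the familiar saturation of second order kernels, and the upper bound in the second line is an application of skewing. To our knowledge, the last three lower bounds and the two signed constructions are new. Section 2 gives the lower bounds, and Section 3 gives kernels attaining them. The main lemma is proved in the Appendix.

## 2. LOWER BOUNDS FOR THE LOCAL LINEAR ESTIMATOR

We assume that $p_i=\int_{(i-1)/m}^{i/m}f(x)dx$ for a density $f$ on $[0,1]$. Let $K$ be any real function vanishing outside $[-1,1]$, and let $1/m\le\lambda\le1/4$. Both are nonrandom. Put $\ell=\lfloor m\lambda\rfloor$, and for integers $u$ put $w_u=K(u/(m\lambda))$ and $\mathbf z_u=(1,u)^T$. The estimator (2.3) of Baek (1998) is
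$$\hat p_i=(1,0)\Big\{\sum_{j=1}^m w_{j-i}\mathbf z_{j-i}\mathbf z_{j-i}^T\Big\}^{-1}\sum_{j=1}^m w_{j-i}\mathbf z_{j-i}\,p_j^*. \tag{2.1}$$
We always require these $m$ inverses to exist. Every real sequence $w_{-\ell},\cdots,w_\ell$ comes from some $K$, and multiplying it by a nonzero constant does not change (2.1).

For real $t\ge0$ define
$$M_r(t)=\sum_{u\le t}u^rw_u,\qquad D=M_0M_2-M_1^2,\qquad A_t=\frac{M_2}{D},\qquad B_t=-\frac{M_1}{D},$$
$$L_t(u)=A_t+B_tu,\qquad W_t(u)=w_uL_t(u)1\{u\le t\}.$$
Then
$$\sum_u W_t(u)=1,\qquad \sum_u uW_t(u)=0,\qquad \beta_t:=\sum_u u^2W_t(u)=\frac{M_2^2-M_1M_3}{D}.$$
For integers $0\le t\le\ell$ we have $\hat p_{m-t}=\sum_uW_t(u)p^*_{m-t+u}$. The left boundary is obtained by reflecting $w$. The interior cells correspond to $t\ge\ell$, and for them we write $A,B,L,W,\beta$ without a subscript.

Let $\|\cdot\|$ be the Euclidean norm. Let $Q$ and $V$ be the sums of $\beta_t^2$ and of $\|W_t\|^2$, respectively, over all $m$ cells. The effective number of cells averaged in the interior is $k=\|W\|^{-2}$. The Cauchy–Schwarz inequality, and the fact that at least $m/2$ cells are interior, give
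$$\sum_{u\in J}|W(u)|\le\Big(\frac{\#J}{k}\Big)^{1/2},\qquad k\le2\ell+1\le\frac{3m}4,\qquad V\ge\frac m{2k},\qquad Q\ge\frac{m\beta^2}2 \tag{2.2}$$
for any set $J$ of integers. Throughout, $c$ and $C$ denote positive constants whose values may change.

**Theorem 2.1** Let $f$ be a polynomial density of degree exactly two which is strictly positive on $[0,1]$. There is $c>0$, depending only on $f$, such that the following hold for all $N$, $m$, $K$ and $\lambda$ as above.

(a) If $K$ is symmetric and nonnegative, then $MSSE\ge c\psi_2$.

(b) If $K$ is symmetric or nonnegative, then $MSSE\ge c\psi_{5/2}$.

(c) If $K$ is arbitrary, $\ell\le Rk$ and $m\ge N^{2/7}$, then $MSSE\ge c_R\psi_3$, where $c_R>0$ depends only on $f$ and $R$.

The condition $\ell\le Rk$ says that the interior variance has the order $p_i/(N\lambda m)$ found by Baek. We do not know whether it can be removed from (c). Parts (a) and (b) need no such condition.

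The theorem rests on the following inequalities.

**Lemma 2.1** There are constants $k_0,c,c_0>0$ such that, for $k\ge k_0$,

(a) $Q\ge cmk^4$ if $w$ is symmetric and nonnegative;

(b) $Q\ge ck^5$ if $w$ is symmetric or nonnegative;

(c) $QV\ge ck^5$ if $\ell\le Rk$ and $V\le c_0k$.

The constants are absolute in (a) and (b), and depend only on $R$ in (c).

We now derive the theorem. Since $p_j$ is quadratic in $j$ with leading coefficient $f''/(2m^3)$, the squared biases sum to $(f'')^2Q/(4m^6)$. Write $\hat p_i=\sum_ja_jp_j^*$. Then $\sum a_j=1$ and $\sum a_j^2\ge1/(2\ell+1)\ge4/(3m)$, so
$$N\,Var(\hat p_i)=\min_x\sum_jp_j(a_j-x)^2\ge\frac{\min f}{m}\Big(\sum_ja_j^2-\frac1m\Big)\ge\frac{\min f}{4m}\sum_ja_j^2.$$
Therefore
$$m\cdot MSSE\ge c\Big(\frac Q{m^5}+\frac VN\Big). \tag{2.3}$$

If $k<k_0$, then (2.2) and (2.3) give $MSSE\ge c/N$, which suffices. Let $k\ge k_0$. In cases (a) and (b), with $s=2$ and $s=5/2$ respectively, the right side of (2.3) is at least
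$$c\Big\{\Big(\frac km\Big)^{2s}+\frac m{Nk}\Big\}\ge cN^{-2s/(2s+1)}.$$
In case (c), suppose first that $V\le c_0k$. Since $k/m\ge1/(2V)$, the right side of (2.3) is at least $c(V^{-6}+V/N)\ge cN^{-6/7}$. If instead $V>c_0k$, then $V^2\ge c_0m/2$, and $V/N\ge cm^{1/2}/N\ge cN^{-6/7}$. This proves Theorem 2.1.

## 3. KERNELS ATTAINING THE BOUNDS

Fix $C_0>1$. For $2\le s\le3$, let $\mathcal F_s$ be the class of twice continuously differentiable densities with
$$f\le C_0,\qquad |f''|\le C_0,\qquad |f''(x)-f''(y)|\le C_0|x-y|^{s-2}.$$
No boundary condition is imposed. Each class contains densities of the kind in Theorem 2.1.

**Theorem 3.1** There are constants $N_0$ and $C$ with the following property. For $N\ge N_0$ and $m\ge4$, one can choose $K$ and $\lambda$, depending only on $m$ and $N$, so that $\sup_{f\in\mathcal F_s}MSSE\le C\psi_s$ in each of these cases:

(a) $s=2$, with $K$ symmetric and nonnegative;

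(b) $s=5/2$, with $K$ nonnegative;

(c) $s=5/2$, with $K$ symmetric;

(d) $s=3$, with $K$ arbitrary and $\ell\le R_0k$ for an absolute constant $R_0$.

Put $h=\lfloor mN^{-1/(2s+1)}\rfloor$. If $h$ is below a fixed constant, then $\psi_s\ge c/N$. In that case take $\ell=1$, $w_0=1$ and $w_{\pm1}=1/N$. Then $\|\hat{\mathbf p}-\mathbf p^*\|\le4/N$, and the theorem follows. We may thus assume that $h$ is large.

We shall take $\ell=h$ or $\ell=17h$, and $\lambda=\ell/m$. By Taylor's theorem, a cell with weights $W_t$ has absolute bias at most
$$C\Big\{\frac{|\beta_t|}{m^3}+\frac{\ell^s}{m^{s+1}}\sum_u|W_t(u)|\Big\}.$$
Its variance is at most $C_0\|W_t\|^2/(Nm)$. It is therefore enough to show that
$$\sum_u|W_t(u)|\le C\ \text{ in every cell},\qquad V\le\frac{Cm}{\ell},\qquad Q\le Cm^5\Big(\frac\ell m\Big)^{2s}. \tag{3.1}$$
By (2.2), the second bound also gives $\ell\le R_0k$.

**Example 3.1 (nonnegative kernels).** Let $\ell=h$. Take $w_u=1$ for $-\ell\le u\le0$ and $w_u=\theta$ for $1\le u\le\ell$, where $0.01\le\theta\le1$. In every cell $D=\sum_{u<u'}w_uw_{u'}(u-u')^2\ge c\ell^4$, the sum being over the available offsets. Hence $|W_t(u)|\le C/\ell$ and $|\beta_t|\le C\ell^2$. The choice $\theta=1$ proves (a).

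For (b) we use skewing. With $\sigma_r=\sum_{u=1}^\ell u^r$, we have $\beta=0$ when
$$\Big(\frac{1+\theta}{1-\theta}\Big)^2=\frac{\sigma_1\sigma_3}{\sigma_2^2}.$$
The right side tends to $9/8$, so there is a solution $\theta\to17-12\sqrt2>0.02$. Only the $2\ell$ boundary cells now contribute to $Q$, and $Q\le C\ell^5$.

**Example 3.2 (a symmetric kernel).** The difficulty here is to control the inverse in (2.1) across the boundary region. Take
$$K_0(x)=9-44|x|+40x^2,\qquad |x|\le1,$$
for which $\int x^2K_0=0$. For $0\le x\le1$ put $\nu_r(x)=\int_{-1}^xy^rK_0(y)dy$, $\Delta=\nu_0\nu_2-\nu_1^2$, and
$$H(x)=3\int_{-1}^x(x-y)^2K_0(y)dy=-x+x^2+9x^3-11x^4+4x^5.$$
Then $\Delta=(2HH''-H'^2)/36$ and $\Delta'=HK_0/3$.

The derivative of $H(x)/x$ is $1+x(18-33x+16x^2)>0$. Thus $H$ has exactly one zero $x_0$ in $(0,1]$. This zero is simple and lies in $(0.3,0.4)$, between the positive zeros $(11\pm\sqrt{31})/20$ of $K_0$. So $\Delta$ is strictly monotone on four successive intervals, with local maxima only at $0$, $x_0$ and $1$. Its values there are $-1/36$, $-H'(x_0)^2/36$ and $0$. Therefore $\Delta<0$ on $[0,1)$.

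Let $\ell=h$ and $w_u=K_0(u/\ell)-\theta$ for $|u|\le\ell$, with $\theta$ chosen so that $\sum u^2w_u=-1/m$. By Riemann approximation, $\theta=O(1/\ell)$ and $\ell^{-r-1}M_r(t)-\nu_r(t/\ell)\to0$ uniformly in $0\le t\le\ell$. Hence $D\le-c\ell^4$ for $t\le0.9\ell$.

For $t\ge0.9\ell$ the omitted weights are positive, so $M_2<0$ and $|M_1|\le|M_2|/t$. Also $M_0\ge c\ell$, because $\nu_0(0.9)=1/3$. Hence $|D|\ge c\ell|M_2|>0$.

In both ranges $|A_t|\le C/\ell$ and $|B_t|\le C/\ell^2$, so $|W_t(u)|\le C/\ell$. In the interior $|\beta|\le C/(m\ell)$. Thus $Q\le C\ell^5$, which proves (c).

**Example 3.3 (a kernel passing the exponent 5/6).** This kernel has a wide part and a narrow part. In the interior the factor $L(u)$ equals $u$, which suppresses the narrow part. When truncation spoils the wide part, $A_t$ moves away from zero and the narrow part takes over.

Let $\ell=17h$. Let $U_a$ be the uniform probability on the integers of $[(a-1)h,(a+1)h]$. It has mean $ah$ and variance $h(h+1)/3$. Put
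$$g=\alpha(U_{-2}-2U_2+U_6)+2U_8-U_{16},\qquad \alpha=4-\frac{h+1}{96h}.$$
Then $\sum g(u)=1$ and $\sum ug(u)=\sum u^2g(u)=0$.

Next let $\eta=(h/m)^{1/2}$, which is small for large $N_0$. Put $S=1/(\eta h)$, $b=\lfloor\eta^2h\rfloor$ and $\rho=(b+1)/(3b+1)$. With $P_b$ the uniform probability on the integers of $[-b,b]$, put
$$q=(1+\rho)P_b-\rho P_{2b}.$$
Then $q$ is symmetric, and
$$\sum q(u)=1,\quad \sum u^2q(u)=0,\quad \sum|q(u)|\le3,\quad \|q\|^2\le\frac C{b+1},\quad \sum_{u\le t}q(u)\ge\frac12\ \ (t\ge0).$$
The kernel is
$$w_u=\frac{g(u)}u-Sq(u),$$
where the first term is zero at $u=0$. In the interior $(M_1,M_2,M_3)=(1,0,0)$. Hence $D=-1$, $W(u)=uw_u$ and $\beta=0$.

In a boundary cell the moments are sums over $u\le t$ or over $u\ge-t$, for an integer $t\ge0$. In either case $M_0\le C/h-S/2\le-S/4$, and $|M_r|\le Ch^{r-1}$ for $r=1,2,3$. The narrow part contributes $O(\eta^3h)$ to $M_2$. It contributes nothing to $M_1,M_2,M_3$ when $t\ge h$. We claim that one of the following always holds:

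(i) $M_2\ne0$ and $h|M_1|\le C|M_2|$;

(ii) $M_1\ge1/2$, $M_2\ge0$ and $|M_3|\le ChM_2$.

For sums over $u\le t$ there are four ranges.

- If $t<5h$, then $M_2\le-2\alpha h+O(\eta^3h)$, which gives (i).
- If $5h\le t<7h$, then $(M_1,M_2)=-\alpha\sum_{u>t}(1,u)U_6(u)$, which gives (i).
- If $7h\le t<15h$, then $(M_1,M_2)=2\sum_{u\le t}(1,u)U_8(u)$, which gives (i).
- If $t\ge15h$, then $(M_1,M_2,M_3)=(1,0,0)+\sum_{u>t}(1,u,u^2)U_{16}(u)$, which gives (ii).

For sums over $u\ge-t$ with $t<h$, we have $M_2=2\alpha h+O(\eta^3h)$, which gives (i). For $t\ge h$,
$$(M_1,M_2,M_3)=(1,0,0)-\alpha\sum_{u<-t}(1,u,u^2)U_{-2}(u).$$
Hence $M_2\ge h(1-M_1)\ge0$ and $|M_3|\le3hM_2$. This gives (ii) if $M_1\ge1/2$, and (i) otherwise.

Under (i), $M_1^2\le C|M_2|/h=C\eta S|M_2|$, so $|D|\ge S|M_2|/8$. Under (ii), $|D|\ge(SM_2+1)/4$. In both cases $D\ne0$ and
$$|A_t|\le C/S,\qquad |B_t|\le C,\qquad |\beta_t|=|A_tM_2+B_tM_3|\le Ch/S.$$
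Therefore $Q\le Ch^3/S^2=Ch^6/m$.

Finally, $Sb\le\eta$ and $S^2b\le1/h$, so
$$\sum|w_u|\le CS,\quad \sum|uw_u|\le C,\quad \sum w_u^2\le\frac{CS^2}{b+1},\quad \sum u^2w_u^2\le\frac Ch.$$
Thus $\sum|W_t(u)|\le C$ in every cell, and $V\le Cm/h+Ch/(b+1)\le Cm/h$. This verifies (3.1) with $s=3$ and completes the proof of Theorem 3.1.

**Remark 3.1:** Baek's Remark 2.1 finds a gain in order over $\mathbf p^*$ when $m/N^{1/5}\to\infty$. For symmetric kernels and the worst case over $\mathcal F_{5/2}$, the two theorems show that such a gain is possible exactly when $m/N^{1/6}\to\infty$. On $\mathcal F_3$, Example 3.3 gives a gain as soon as $m/N^{1/7}\to\infty$.

**Remark 3.2:** The signed examples have large constants and rely on exact cancellation over equally spaced cells. They establish sharpness. We do not propose them in place of a fit of higher degree.

## APPENDIX

**Proof of Lemma 2.1** Throughout, $k$ is large. For part (b) we suppose that
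$$Q\le\delta^2k^5,\qquad\text{so that }|\beta|\le2\delta k^2\text{ by (2.2)}, \tag{A.1}$$
and derive a contradiction for a small absolute constant $\delta$. The constants $c,C$ do not depend on $\delta$.

**Nonnegative kernels.** Here $D$ and $A_t$ are positive. By scaling and reflection, assume $A=1$ and $B\ge0$. Then $\pi(u)=W(u)L(u)=w_uL(u)^2$ is a probability with mean $B\beta$.

If $B>0$, at most $k/4$ integers have $|L(u)|\le Bk/16$. At the others, $|W|\le16\pi/(Bk)$. Hence $1\le1/2+16/(Bk)$ by (2.2). So $B\le32/k$ in all cases.

It follows that $|L(u)|\le3/2$ for $|u|\le k/64$. By (2.2), $\pi$ gives this set mass at most $1/2$, and so
$$\sum|u|\pi(u)\ge k/128.$$
If $B=0$, then $\pi=W$ and $\beta\ge(k/128)^2$. Thus $Q\ge cmk^4\ge ck^5$. This includes part (a).

Now let $B>0$ and assume (A.1). Then $\sum_{u>0}u\pi(u)\ge k/256-32\delta k\ge k/300$. Take an integer $t\in[k/1200,k/600]$, and put $T_r=\sum_{u>t}u^rW(u)$, a sum of nonnegative terms. We have
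$$T_1+BT_2=\sum_{u>t}u\pi(u)\ge k/600.$$
In particular $t<\ell$. Since $T_1\le T_2/t$, we also have $T_2\ge ck^2\ge|\beta|$.

The sum of $uw_uL(u)L_t(u)$ over $u\le t$ is $B\beta_t$, and its sum over all $u$ is $B_t\beta$. Subtracting gives
$$-B\beta_t=A_tT_1+B_t(T_2-\beta).$$
Since $1/A_t=\min_x\sum_{u\le t}w_u(1+xu)^2$ is nondecreasing in $t$, we have $A_t\ge1$. Since $M_1$ and $M_2$ are nondecreasing and $M_1(\ell)<0$, we have $B_t/A_t=-M_1(t)/M_2(t)\ge B$. Thus
$$B|\beta_t|\ge T_1+BT_2-B\beta\ge k/700.$$
So $|\beta_t|\ge ck^2$ in at least $ck$ cells, contradicting (A.1).

**An identity for signed kernels.** Put
$$v(t)=\sum_{u\le t}(t-u)uw_u=tM_1-M_2,\qquad G(t)=\sum_{u\le t}(t-u)^2uw_u.$$
Both functions are continuous. Between integers, $v'=M_1$ and $G'=2v$. Expanding shows that $v^2-GM_1=M_2^2-M_1M_3=\beta_tD$. Hence, where $v\ne0$, the function $X=G/v^2$ satisfies
$$1-XM_1=\frac{\beta_tD}{v^2},\qquad X'=\frac{2(1-XM_1)}{v}. \tag{A.2}$$
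Small boundary bias therefore forces $M_1$ to be nearly constant where $v$ is large. In each remaining case we find an interval on which this fails.

**Symmetric kernels.** Assume (A.1). Since $B=0$, we may scale so that $w=W$. Then $v(0)=-\beta/2$, and $v(t)=-\beta$ for $t\ge\ell$. Let
$$\mu=\sup_{t\ge0}\frac{|v(t)|}{t+k}.$$

*Step 1: bounds for $\mu$ and $D$.* Compare $M_1(t)$ with the average slope of $v$ on $[t,t+\sigma]$. For $\sigma\ge1$, (2.2) gives
$$|M_1(t)|\le\frac{2\mu(t+\sigma+k)}{\sigma}+(t+\sigma)\Big(\frac{2\sigma}k\Big)^{1/2}. \tag{A.3}$$
For $t>0$, two integrations by parts give
$$1-M_0(t)=\int_{(t,\infty)}\frac{dM_1(x)}x=-\frac{M_1(t)}t-\frac{v(t)}{t^2}+2\int_t^\infty\frac{v(x)}{x^3}dx,$$
and therefore
$$|1-M_0(t)|\le\frac{|M_1(t)|}t+\frac{3\mu(t+k)}{t^2}. \tag{A.4}$$

By symmetry and (2.2), $|M_0(t)-1/2|\le200^{-1/2}$ for $t\le k/400$. Taking $t=\sigma=k/400$ in (A.3) and (A.4), we get $1/2-3\cdot200^{-1/2}\le C\mu/k$. Hence $\mu\ge ck$.

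Now (A.3) with $\sigma=k$ gives $|M_1(t)|\le C(\mu/k)(t+k)$. Using (A.4) for $t\ge k/400$, we get $|M_0(t)|\le C\mu/k$ for all $t\ge0$. Since $D=(tM_0-M_1)M_1-M_0v$,
$$|D(t)|\le C(\mu/k)(t+k)\{|M_1(t)|+\mu\}. \tag{A.5}$$

*Step 2: choice of the interval.* At $t=0$ and for $t\ge\ell$, we have $|v(t)|/(t+k)\le2\delta k<\mu$. The function $v(t)/(t+k)$ is monotone between consecutive integers. Hence $\mu$ is attained at an integer $t^*$ with $0<t^*<\ell$. Changing the sign of $w$ preserves (A.2), (A.5) and $\|w\|^2=1/k$, so we may assume $v(t^*)>0$.

Let $y_j=M_1(j)/\mu$, the slope of $v/\mu$ on $[j,j+1]$. By maximality $y_{t^*-1}\ge1$, while $y_\ell=0$. Let $b$ be the first integer $\ge t^*$ with $y_b\le1/2$. Let $a$ be the last integer $<b$ with $y_a\ge1$. Then $1/2<y_j<1$ for $a<j<b$. Moreover $v(t)\ge\mu(t+k)/2$ on $[t^*,b]$, which contains $[a+1,b]$.

For $t\in[a+1,b]\cap[j,j+1]$, (A.2), (A.5) and continuity of $X$ give
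$$|1-\mu X(t)y_j|\le e_j(1+|y_j|),\qquad e_j=\frac{C|\beta_j|}{k(j+k)}. \tag{A.6}$$
The second identity in (A.2) and the Cauchy–Schwarz inequality then give
$$\mu\int_{a+1}^b|X'|\le\sum_{a<j<b}\frac{8e_j}{j+k}\le CQ^{1/2}k^{-5/2}\le C\delta. \tag{A.7}$$

*Step 3: $X$ must vary.* Let $d_j=|y_j-y_{j-1}|=j|w_j|/\mu$. Again by Cauchy–Schwarz,
$$\sum_{j=1}^\ell(e_{j-1}+e_j)d_j\le\frac{CQ^{1/2}\|w\|}{k\mu}\le C\delta=:\epsilon.$$
The segments joining $y_{j-1}$ to $y_j$, for $a<j\le b$, cover $[1/2,1]$. Those with $e_{j-1}+e_j>20\epsilon$ have total length at most $1/20$. Hence there are points $y\in[0.9,1]$ and $y'\in[0.5,0.6]$ on remaining segments, with indices $j$ and $j'$.

Both ends of segment $j$ are at most $1+d_j$ in absolute value. Apply (A.6) at $t=j$ to both ends. By convexity,
$$|1-\mu X(j)y|\le(e_{j-1}+e_j)(2+d_j)\le41\epsilon.$$
The same holds for $j'$ and $y'$. For small $\delta$ it follows that
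$$\mu\{X(j')-X(j)\}\ge\frac{1-41\epsilon}{0.6}-\frac{1+41\epsilon}{0.9}\ge\frac12.$$
This contradicts (A.7), and part (b) is proved.

**Arbitrary kernels.** Now constants may depend on $R$, and $k/3\le\ell\le Rk$. Write $\|\cdot\|_\infty$ for the maximum absolute value on $[-\ell,\ell]$. Scale $w$ so that $\|L\|_\infty=1$. For every $\tau>0$,
$$\{x\in[-\ell,\ell]:|L(x)|\le\tau\}\ \text{ is empty or an interval of length at most }8\tau\ell. \tag{A.8}$$
This is trivial for $\tau\ge1/2$. For $\tau<1/2$, the set can be nonempty only if $2\ell|B|\ge1/2$.

*Step 1: choice of the interval.* Take $\tau=1/(80R)$. Remove $[-\tau\ell,\tau\ell]$ and the set (A.8) from $[-\ell,\ell]$. By (2.2), the removed integers contribute at most $1/2$ to $\sum|W|$. So one of the at most three remaining intervals, $J$, has $\sum_JW\ge1/6$. By reflection, assume $J\subset(0,\ell]$.

On $J$ we have $|uw_u|\le\ell|W(u)|/\tau$. Hence
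$$|M_1(t)-M_1(t')|\le C\{\ell(|t-t'|+1)\}^{1/2},\qquad t,t'\in J. \tag{A.9}$$
Also $W(u)=(A/u+B)\{M_1(u)-M_1(u-1)\}$. On $J$ the first factor is monotone and at most $1/(\tau\ell)$ in absolute value. Summation by parts shows that the oscillation of $M_1$ on $J$ is at least $c\ell$.

The jumps of $M_1$ on $J$ are $O(\ell^{1/2})$. We may therefore pass to a subinterval on which the oscillation is still at least $c\ell$, $M_1$ has one sign, and $\gamma\le|M_1|\le2\gamma$ for some $\gamma\ge c\ell$.

Since $v'=M_1$, the part of this subinterval where $|v|\le\tau'\gamma\ell$ is an interval of length at most $2\tau'\ell$. By (A.9), it accounts for less than half of the oscillation if $\tau'$ is a small enough constant. Removing it leaves an interval $I$ on which
$$\gamma\le|M_1|\le2\gamma,\qquad |v|\ge c\gamma\ell,\qquad \operatorname{osc}(1/M_1)\ge c\ell/\gamma^2.$$
By (A.9), $I$ has length at least $c\ell$.

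*Step 2: many cells have large bias.* Put $Y=1/M_1-X$ and $Y^*=\sup_I|Y|$. By (A.2), $|X'|=2|M_1Y/v|\le CY^*/\ell$ on $I$. Thus $\operatorname{osc}(1/M_1)\le CY^*$, and $Y^*\ge c\ell/\gamma^2$. Together with (A.9), this gives
$$|Y(t)-Y(t')|\le CY^*\{(|t-t'|+1)/\ell\}^{1/2},\qquad t,t'\in I.$$
Hence $|Y(t)|\ge Y^*/2$ for at least $c\ell$ integers $t\in I$.

By (A.2), $Y=-\beta_t/(B_tv^2)$. Also $L_t(u)=B_t(u-t+v/M_1)$, so $\|L_t\|_\infty\le C|B_tv|/\gamma$. For these integers, therefore,
$$|\beta_t|\ge c\ell|B_t|v^2/\gamma^2\ge c\ell^2\|L_t\|_\infty. \tag{A.10}$$

*Step 3: a small $L_t$ costs variance.* At most $36V$ cells have $\|W_t\|^2>1/36$. If $c_0$ is small, at least $c\ell$ of the integers in (A.10) remain after these are discarded. Fix one of them, and now put $\tau=1/(36\ell\|W_t\|^2)$, so that $\tau\ell\ge1$.

We split the sum $\sum W_t=1$ as in the usual proof of Carlson's inequality. By (A.8), for each $x\ge\tau$ at most $9x\ell$ integers of $[-\ell,\ell]$ have $|L(u)|\le x$. Those with $|L(u)|\le\tau$ contribute at most $3(\tau\ell)^{1/2}\|W_t\|=1/2$. At the others, $|W_t|\le|WL_t/L|$, and
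$$\sum_{|u|\le\ell,\ |L(u)|>\tau}L(u)^{-2}\le\int_\tau^\infty2x^{-3}\,9x\ell\,dx=\frac{18\ell}\tau.$$
Thus
$$\frac12\le\|L_t\|_\infty\,k^{-1/2}\Big(\frac{18\ell}{\tau}\Big)^{1/2}\le C\ell^{1/2}\|L_t\|_\infty\|W_t\|.$$
With (A.10), this gives $|\beta_t|\,\|W_t\|\ge c\ell^{3/2}$ in at least $c\ell$ cells. Summing and applying Cauchy–Schwarz, we obtain $(QV)^{1/2}\ge c\ell^{5/2}\ge ck^{5/2}$. This proves part (c).
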